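# On the Hardness of Matching the Robustness of Cauchy Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cauchy regression (CR) has been recommended for big data because its breakdown point approaches 50% on every design in general position with many more samples than dimensions. We show that, in the worst case over such designs, no constant part of this guarantee is efficiently attainable. Fix any ε > 0 and any integer ratio n/d ≥ 2 of sample size to dimension. Unless NP = RP, every polynomial-time estimator that is regression and scale equivariant has breakdown point at most ε at some samples whose design is in general position, even if only responses are corrupted. A quantitative version needs no equivariance and allows Cauchy noise. Under the randomized exponential time hypothesis, ε can be lowered to $d^{-c/\log\log d}$ for every polynomial sample size. The proof also shows that decoding linear codes up to any fixed positive fraction of their minimum distance is NP-hard under randomized reductions, over the rationals and over every fixed finite field.**

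***Index Terms*— Cauchy regression, breakdown point, general position, NP-hardness, unique decoding.**

## I. Introduction

A regression method for large, noisy data sets has to resist outliers, and it has to be computable. Liu and Tao [1] compared least squares (LS), least absolute deviation (LAD) and Cauchy regression (CR) as sample-weighted procedures. They recommended CR because it can be tuned to the largest possible breakdown point, as shown by Mizera and Müller [2]. That guarantee holds for every design in *general position*, meaning that any $d$ of the covariates $x_1,\dots,x_n\in\mathbb R^d$ are linearly independent. However, it concerns a global minimizer of a nonconvex objective. We ask how much of it any efficient procedure can retain.

For Gaussian designs, LAD resists any fraction below about 0.239 of corrupted responses [3], and statistical query lower bounds limit the accuracy of efficient estimators [4]. For worst-case data, several high-breakdown estimators are NP-hard to compute [5], nearly satisfiable rational linear systems are hard to solve approximately [6], and robust subspace recovery is hard under the small set expansion hypothesis [7]. These reductions do not provide a design in general position together with a small fraction of outliers. Both are needed here, since on a sufficiently degenerate design every equivariant estimator breaks down early.

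The difficulty is familiar in coding theory. A design generates a linear code, and fitting it below the optimal breakdown point means decoding within half its minimum distance. Dumer, Micciancio and Sudan [8] proved that decoding over finite fields up to $\rho$ times the minimum distance is hard for every $\rho>1/2$. Their method places many codewords near the received word, which is impossible when $\rho<1/2$. We know of no earlier NP-hardness proof in that range. We give one for every $\rho>0$ and then transfer it to designs in general position.

The construction uses several earlier ideas. Cosets with many sparse vectors, and random projections of those vectors, come from [8], [9]. The link between the rank and the weight of a tensor codeword was used by Austrin and Khot [10]. Bhattiprolu, Guruswami, Lee and Ren [11] used it over the reals with kernels of random matrices. The new step is an induction on symmetric moment tensors of high order. It shows that one codeword, up to scaling, is far sparser than all the others.

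Section II quantifies the robustness of CR. Section III states the lower bounds, and Section IV discusses their scope. Section V contains the proofs, and Section VI concludes.

## II. The robustness of CR in general position

Let $X$ be the $n\times d$ matrix with rows $x_i$, and let $\operatorname{wt}(e)$ be the number of nonzero entries of $e$. Algorithms receive rational data, and their running time is measured in the bit length of the input. We write $\log$ for the logarithm to base two.

*Definition 1 (Breakdown point):* The breakdown point of an estimator $\hat w$ at $(X,y)$ is the least $j/n$ such that $\hat w(X,y+e)$ is unbounded over rational $e$ with $\operatorname{wt}(e)\le j$. The estimator is *regression and scale equivariant* if
$$\hat w(X,\lambda y+Xv)=\lambda\hat w(X,y)+v$$
for all rational $v$ and $\lambda>0$.

Allowing corrupted covariates can only lower the breakdown point. Some condition such as equivariance is necessary, because a constant estimator never breaks down. The next definition replaces equivariance by a very weak accuracy requirement.

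*Definition 2 (Tolerance):* Fix an integer $a\ge2$ and a noise vector $\xi\in\mathbb Q^n$ that can be sampled in time polynomial in $n$. Examples are zero noise and independent Cauchy noise at finite precision. A possibly randomized estimator *tolerates* the fraction $\varepsilon$ at size $(n,d)$ if
$$\Pr\left\{\|\hat w(X,Xw^*+\xi+e)-w^*\|\le 2^{L^a}\right\}\ge\tfrac12$$
for all rational $X,w^*,e$ such that $X$ is in general position, all $\|x_i\|\le1$, and $\operatorname{wt}(e)\le\varepsilon n$. Here $L$ is the bit length of $X$.

With tuning constant $n$, the CR objective of [1] is
$$F(w,\sigma)=\sum_{i=1}^n\ln\left(1+\frac{(y_i-w^Tx_i)^2}{\sigma^2}\right)+n\ln\sigma .$$
Let $\kappa$ be the minimum, over unit vectors $v$, of the $d$-th smallest of the numbers $|v^Tx_i|$. The following bound is a quantitative counterpart of [2].

*Theorem 1:* Let $X$ be in general position with all $\|x_i\|\le1$, and let $\tau>0$. Suppose that $|y_i-w^{*T}x_i|\le\tau$ for all but $\varepsilon n$ indices and that $\eta=\frac12-\varepsilon-\frac dn>0$. If $F(w,\sigma)\le F(w^*,\tau)+n\Delta$ with $\Delta\ge0$, then
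$$\|w-w^*\|\le\tau\left(10e^{\Delta}/\kappa^2\right)^{1/(2\eta)}.$$

The proof is in Section V-B. Every $d\times d$ minor of $X$ has absolute value at least $2^{-L}$, so $\kappa\ge2^{-L}d^{-d/2}\ge4^{-L}$. Standard Cauchy noise satisfies $\max_i|\xi_i|\le2n$ with probability above $2/3$. Hence, for fixed $\eta$ and large $d$, minimizing $F$ over $w$ and $\sigma\ge1$ tolerates the fraction $\frac12-\frac dn-\eta$ under zero or Cauchy noise.

## III. Computational lower bounds

Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. We reduce from satisfiability of a NAND circuit with $m$ inputs and gates in total, where $m$ is sufficiently large. Put
$$k=18m,\qquad M=k^{18}.$$
Divide the variables $u_1,\dots,u_M$ into $k$ blocks of size $k^{17}$, and let $\ell$ be the sum of the variables in the first block. A *form* is a homogeneous polynomial.

*Definition 3 (Block system):* A block system is a list of linear and quadratic forms over $\mathbb F$ that includes

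- $\sum_{i\in B}u_i-\ell$ for every block $B$;
- $u_iu_{i'}$ for all distinct $i,i'$ in the same block.

A *solution* is a common zero with $\ell=1$. Let $V\subseteq\mathbb F^M$ be the common kernel of the linear forms. The system is *good* if:

(G1) it has exactly one solution $u^*$;

(G2) for every set $T$ of at most $3k$ coordinates, the vectors of $V$ supported in $T$ form a space of dimension at most 19;

(G3) every nonzero vector of $V$ has weight at least $k/9$.

Every solution is a *selector*, that is, a 0/1 vector with exactly one 1 in each block.

*Lemma 1:* A randomized polynomial-time algorithm maps the circuit to a block system such that any solution yields a satisfying assignment in polynomial time. If the circuit is satisfiable, the system is good with probability at least $k^{-20}$.

The proof is in Section V-C. A good space $V$ may contain many vectors about as sparse as $u^*$. The next construction separates $u^*$ from them.

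*Definition 4 (Moment code):* Let $I$ be the ideal generated by a block system. The space $W_t$ consists of the linear functionals $\phi$ on forms of degree $t$ that vanish on all such forms in $I$. We identify $\phi$ with the word
$$\big(\phi(u_{i_1}\cdots u_{i_t})\big)_{(i_1,\dots,i_t)\in[M]^t}.$$

For a good system, evaluation at $u^*$ is a 0/1 word $Y_t\in W_t$ of weight $k^t$.

*Lemma 2:* For a good system and $t\ge20$, every word of $W_t$ that is not a multiple of $Y_t$ has weight at least $18^{-20}\,2^t\,k^t$.

*Theorem 2:* Fix $\rho\in(0,1/2)$. Suppose that a randomized polynomial-time algorithm is given a generator matrix of a linear code over $\mathbb F$ and a word whose distance from the code is at most $\rho$ times the minimum distance. If it finds the nearest codeword with probability at least $1/2$ on every such input, then NP = RP.

Both proofs are in Section V-D. The next lemma turns a rational code into a design in general position.

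*Lemma 3:* Let $G\in\mathbb Q^{N\times d_0}$, with $N$ sufficiently large, satisfy $\operatorname{wt}(Gv)\ge D$ for all $v\ne0$, where $D\le N$ is an integer. Let $y_0=Gw_0+e_0$ with $\operatorname{wt}(e_0)\le s$ and $s\ge1$. Suppose that $d\ge N^2$, that $d\le n\le e^{\sqrt d}$, and that the rational $\varepsilon\in(0,1)$ satisfies
$$\varepsilon D\ge32s\left(2+\ln\frac nd\right).\tag{1}$$
Given $G,y_0$ and these parameters, a randomized algorithm, polynomial in $n$ and its input length, outputs $X\in\mathbb Q^{n\times d}$ and $y\in\mathbb Q^n$ with all $\|x_i\|\le1$. With probability at least $1/2$, the design $X$ is in general position and $\operatorname{wt}(y-Xw^*)\le\varepsilon n$ for $w^*=(w_0,0)$.

Together, the three lemmas give the main result.

*Theorem 3:* Let $n(d)\ge2d$ be polynomially bounded and computable in time polynomial in $d$. Fix any exponent and noise in Definition 2. Suppose that a randomized polynomial-time estimator tolerates the fraction $\varepsilon(d)$ at size $(n(d),d)$ for all large $d$.

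1. If $n(d)=O(d)$ and $\varepsilon(d)$ is a positive constant, then NP = RP.
2. If $\varepsilon(d)=2^{-(\log d)^{1-\gamma}}$ for some $\gamma\in(0,1)$, then NP has randomized quasi-polynomial-time algorithms.
3. If $\varepsilon(d)=d^{-1/(144\log\log d)}$, then circuit satisfiability has a randomized algorithm running in time $2^{O(\sqrt m\log m)}$. This contradicts the randomized exponential time hypothesis [12].

*Corollary 1:* Assume NP ≠ RP, and fix $\varepsilon>0$ and an integer $\Lambda\ge2$. Let $\hat w$ be a deterministic polynomial-time estimator that is regression and scale equivariant. For infinitely many $d$, there is a design $X\in\mathbb Q^{\Lambda d\times d}$ in general position such that the breakdown point of $\hat w$ at $(X,0)$ is at most $\varepsilon$.

These three statements are proved in Section V-E. On the designs of Corollary 1, suitably tuned CR has breakdown point about $\frac12(1-1/\Lambda)$ [2].

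## IV. The weights and the scale parameter

Theorem 3 applies to every sample-weighted procedure that runs in polynomial time, whatever its weight function, initialization or schedule for $\sigma$. Thus, unless NP = RP, the progression from LS to LAD to CR in [1] cannot be continued to an efficient method that tolerates a constant fraction on all designs in general position.

Approximate optimization does not help either. Fix $\varepsilon>0$ and an integer ratio $n/d$ with $\varepsilon+d/n<1/2$. By Theorem 1 with $\Delta=L$ and Theorem 3, minimizing $F$ over $w$ and $\sigma\ge1$ to additive error $nL$ is NP-hard under randomized reductions. This remains true when the design is in general position and all but $\varepsilon n$ responses are exactly linear.

These are worst-case statements. The designs may be ill-conditioned, and the signal may be exponentially larger than the noise. After rescaling to bounded responses, as in [1], this corresponds to an exponentially small scale parameter. We make no claim about Gaussian designs or polynomially bounded signal-to-noise ratios.

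## V. Proof

### A. Auxiliary Results

We use three published results.

*Lemma 4 (Isolation [13]):* Give the elements of $[M]$ independent uniform weights in $[2M]$. With probability at least $1/2$, a fixed nonempty family of subsets has a unique member of minimum total weight.

*Lemma 5 (Rado [14]):* Finite sets of vectors $S_1,\dots,S_d$ have linearly independent representatives if and only if $\bigcup_{i\in J}S_i$ has rank at least $|J|$ for every $J\subseteq[d]$.

*Lemma 6 (Schwartz–Zippel [15]):* A nonzero rational polynomial of degree $d$ vanishes with probability at most $d/K$ when its variables are independent and uniform in $[K]$.

We also need an elementary bound. Let $\Omega\subseteq\mathbb F$ have $q$ elements, and let $v$ be uniform on a translate of $\Omega^h$. For every $r$-dimensional subspace $U\subseteq\mathbb F^h$,
$$\Pr\{v\in U\}\le q^{r-h},\tag{2}$$
because some $r$ coordinates determine each vector of $U$.

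### B. Proof of Theorem 1

Write $\zeta_i=y_i-w^{*T}x_i$, $z_i=(w-w^*)^Tx_i$, $r_i=\zeta_i-z_i$ and $\delta=\|w-w^*\|$. Since $\kappa\le1$ and $2\eta\le1$, we may assume $\kappa\delta\ge2\tau$. Put
$$Q=\frac{\delta^2+\sigma^2+\tau^2}{\sigma\tau}\ge\max\left\{2,\frac{2\delta}{\tau}\right\},\qquad Q_i=\frac{\tau(\sigma^2+r_i^2)}{\sigma(\tau^2+\zeta_i^2)}.$$
Then $F(w,\sigma)-F(w^*,\tau)=\sum_i\ln Q_i$.

The Cauchy–Schwarz inequality gives $\sigma^2\zeta_i^2\le(\sigma^2+r_i^2)(z_i^2+\sigma^2)$. Hence
$$\sigma^2(\tau^2+\zeta_i^2)\le(\sigma^2+r_i^2)(\delta^2+\sigma^2+\tau^2),$$
so $Q_i\ge1/Q$ for every $i$.

At least $(\frac12+\eta)n$ indices satisfy both $|\zeta_i|\le\tau$ and $|z_i|\ge\kappa\delta$. For these, $|r_i|\ge\kappa\delta/2\ge\tau$, and therefore
$$Q_i\ge\frac{\sigma^2+r_i^2}{2\sigma\tau}\ge\frac{\kappa^2Q}{10}.$$
Summing gives $n\Delta\ge2\eta n\ln Q-n\ln(10/\kappa^2)$. The theorem follows from $\delta\le\tau Q$. ■

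### C. Proof of Lemma 1

*Step 1: a random coset.* Take $\Omega=\{0,\dots,k-1\}$ if $\mathbb F=\mathbb Q$, and $\Omega=\mathbb F$ otherwise. Then $q=|\Omega|\le k$ for large $m$. Let $h$ be the least integer with $q^h\ge k^{6k}$, so that $h\ge6k$ and $q^h\le k^{6k+1}$.

Draw $H\in\Omega^{h\times M}$ and a selector $u^0$ uniformly and independently, and put $b=Hu^0$. Start with the forms required by Definition 3 and add the entries of $Hu-\ell b$. For subspaces of dimension at most $3k$, the bound (2) is at most $q^{-h/2}\le k^{-3k}$.

Let $|T|=3k$. If the column submatrix $H_T$ has a kernel of dimension at least 19, then 19 of its columns lie in the span of their predecessors. This happens for some $T$ with probability at most
$$M^{3k}\,2^{3k}\,k^{-57k}=(2/k)^{3k}.$$
Otherwise (G2) holds, since every $u\in V$ with $\ell(u)=0$ satisfies $Hu=0$.

Let $|T|=k/9$. The sum $b$ involves a column outside $T$, so (2) also applies to $b$ conditionally on $u^0$ and all the other columns. Thus the columns of $H_T$ together with $b$ are dependent for some such $T$ with probability at most
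$$M^{k/9}\cdot k\cdot k^{-3k}=k^{1-k}.$$
Otherwise (G3) holds. Adding further forms preserves (G2) and (G3).

Let $\mathcal U$ be the family of selectors with $Hu=b$, viewed as $k$-subsets of $[M]$. There are $k^{17k}$ selectors, on which $Hu$ takes at most $q^{2h}\le k^{12k+2}$ values. Hence
$$\Pr\{|\mathcal U|\le k^{4k}\}\le k^{12k+2+4k-17k}=k^{2-k}.$$
So (G2), (G3) and $|\mathcal U|>k^{4k}$ all hold with probability $1-o(1)$. Fix such an outcome.

*Step 2: encoding the circuit.* Draw a matrix $A\in\mathbb F^{m\times M}$ with independent columns. A column equals each of the $m$ standard basis vectors with probability $k^{-2}$ and is zero otherwise. With $z=Au$, add the following forms:

- $z_j(z_j-\ell)$ for every $j$;
- $\ell z_j+z_{j'}z_{j''}-\ell^2$ for each gate $j$ with inputs $j',j''$;
- $z_{\rm out}-\ell$ for the output gate.

For any solution $u$, the vector $Au$ lists the values in an accepting computation.

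Suppose that an accepting computation $z^*\in\{0,1\}^m$ exists. We show that, with probability at least $1/3$, some $u\in\mathcal U$ satisfies $Au=z^*$.

Let $\mathcal U_S$ consist of the members of $\mathcal U$ that contain $S$. Choose an inclusion-maximal $S$ with $|\mathcal U_S|\ge k^{-3|S|}|\mathcal U|$. Then $|S|\le k$ and
$$M^{k-|S|}\ge|\mathcal U_S|>k^k=M^m,$$
so $k-|S|>m$. By maximality, any $J$ disjoint from $S$ lies in at most a fraction $k^{-3|J|}$ of the members of $\mathcal U_S$.

For $u\in\mathcal U_S$, let $\mathcal E_u$ be the event that the columns indexed by $u\setminus S$ sum to $z^*$. These events have a common probability $\pi$, which is positive because $k-|S|>m$.

Suppose that $u\setminus S$ and $u'\setminus S$ share $j$ indices. Every possible value of the shared columns has probability at least $k^{-2j}$. Given that value, the two events are independent and each has probability at most $\pi k^{2j}$. Thus $\Pr(\mathcal E_u\cap\mathcal E_{u'})\le\pi^2k^{2j}$.

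For fixed $u$, the average of $k^{2j}$ over $u'\in\mathcal U_S$ is at most
$$\sum_{J\subseteq u\setminus S}k^{2|J|}k^{-3|J|}\le(1+1/k)^k\le e.$$
By the second moment inequality, some $\mathcal E_u$ occurs with probability at least $1/e$. Independently, all columns indexed by $S$ vanish with probability at least $1-km/k^2=17/18$. Since $17/(18e)>1/3$, the system has a solution with probability at least $1/3$.

*Step 3: isolation.* Suppose that the current solution set $\mathcal S$ is nonempty.

Over $\mathbb Q$, add the form $\omega^Tu-\omega_0\ell$, with $\omega$ uniform in $[2M]^M$ and $\omega_0$ uniform in $[2Mk]$. By Lemma 4, exactly one solution remains with probability at least $1/(4Mk)$.

Over a finite field, choose $g$ uniformly in $[M+1]$ and add $g$ such forms with independent uniform coefficients in $\mathbb F$. Solutions survive pairwise independently, each with probability $q^{-g}$. For one value of $g$, the mean $\mu=|\mathcal S|q^{-g}$ lies in $(\frac1{2q},\frac12]$. Exactly one solution then survives with probability at least $\mu-\mu^2\ge1/(4q)$. For large $k$, this step again succeeds with probability at least $1/(4Mk)$.

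Altogether, the system is good with probability at least $1/(16Mk)\ge k^{-20}$. ■

### D. Proof of Lemma 2 and Theorem 2

*Proof of Lemma 2.* For $\phi\in W_j$, define the slices $\phi_i(f)=\phi(u_if)$. They belong to $W_{j-1}$, and
$$\operatorname{wt}(\phi)=\sum_{i=1}^M\operatorname{wt}(\phi_i).\tag{3}$$
The forms in Definition 3 also give
$$u_i(\ell-u_i)\in I\quad\text{for every }i.\tag{4}$$

*Step 1: every nonzero $\phi\in W_j$ has weight at least $(k/9)^j$.*

This is clear for $j=0$. For $j\ge1$, choose a monomial $f$ for which the vector $(\phi(u_if))_i$ is nonzero. That vector lies in $V$, because $\phi(gf)=0$ for every linear form $g$ of the system. By (G3), at least $k/9$ slices are nonzero. Now use (3) and induction.

*Step 2: if $j\ge21$ and $\phi\in W_j$ has at most $3k$ nonzero slices, then $\phi$ is a multiple of $Y_j$.*

We adapt the standard decomposition of Boolean moment functionals into point evaluations (see [16]). Let $T$ index the nonzero slices, and let $U$ be the space of vectors of $V$ supported in $T$. By (G2), $r=\dim U\le19$.

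The functional $\phi$ vanishes on the degree-$j$ part of the ideal
$$I'=I+(u_i:i\notin T).$$
This ideal contains every linear form that vanishes on $U$. In particular, $\phi=0$ if $r=0$, so assume $r\ge1$. All congruences below are modulo $I'$.

Choose variables $v_1,\dots,v_r$ among the $u_i$ that form a coordinate system on $U$. Every linear form is congruent to the combination of $v_1,\dots,v_r$ that agrees with it on $U$. For $\alpha\in\{0,1\}^r$, let $p_\alpha\in U$ be the point with coordinates $\alpha$, and put
$$E_\alpha=\prod_{\alpha_i=1}v_i\prod_{\alpha_i=0}(\ell-v_i),\qquad c_\alpha=\phi(\ell^{j-r}E_\alpha).$$
By (4), $v_iE_\alpha\equiv\alpha_i\ell E_\alpha$. Consequently, every form $f$ satisfies
$$fE_\alpha\equiv f(p_\alpha)\,\ell^{\deg f}E_\alpha.\tag{5}$$

Let $f$ be a monomial of degree $j$ in $v_1,\dots,v_r$, and let $J$ index the variables occurring in it. By (4),
$$f\equiv\ell^{j-|J|}\prod_{i\in J}v_i=\ell^{j-r}\sum_{\alpha:\ \alpha_i=1\text{ for all }i\in J}E_\alpha .$$
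Hence
$$\phi(f)=\sum_\alpha c_\alpha f(p_\alpha).\tag{6}$$
Both sides of (6) vanish on multiples of linear forms that vanish on $U$. So (6) holds for all forms of degree $j$.

Suppose that $c_\alpha\ne0$. Taking $f=\ell$ in (5), multiplying by $\ell^{j-r-1}$ and applying $\phi$ gives $c_\alpha=\ell(p_\alpha)c_\alpha$. Thus $\ell(p_\alpha)=1$. Since $j\ge r+2$, every quadratic form $f$ of the system satisfies
$$0=\phi(\ell^{j-r-2}fE_\alpha)=f(p_\alpha)c_\alpha.$$
Also $p_\alpha\in V$. So $p_\alpha$ is a solution, and it equals $u^*$ by (G1). Now (6) shows that $\phi$ is a multiple of $Y_j$.

*Step 3: induction on the degree.*

Let $j\ge21$, and let $\phi\in W_j$ not be a multiple of $Y_j$. Let $T'$ index the slices that are not multiples of $Y_{j-1}$. If $i\notin T'$ and $u_i^*=0$, write $\phi_i=\lambda Y_{j-1}$. By (4),
$$0=\phi\big(u_i(\ell-u_i)\ell^{j-2}\big)=\lambda(1-u_i^*)=\lambda.$$
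Thus $\phi$ has at most $|T'|+k$ nonzero slices, and Step 2 forces $|T'|>2k$.

Let $\beta_j$ be the least weight of a word of $W_j$ that is not a multiple of $Y_j$, or infinity if there is none. By (3), $\beta_j\ge2k\beta_{j-1}$ for $j\ge21$. Step 1 then gives
$$\beta_t\ge(2k)^{t-20}(k/9)^{20}=18^{-20}2^tk^t.\qquad■$$

*Proof of Theorem 2.* Apply Lemma 1. By linear algebra, in time $M^{O(t)}$, compute a matrix $G$ whose columns are a basis of
$$C=\{\phi\in W_t:\phi(\ell^t)=0\},$$
and a word $y_0\in W_t$ with $y_0(\ell^t)=1$. Abandon the trial if there is no such word.

Suppose that the system is good. Since $Y_t(\ell^t)=1$, we have
$$y_0=Gw_0+Y_t\tag{7}$$
for some $w_0$, and no nonzero word of $C$ is a multiple of $Y_t$. By Lemma 2, the minimum distance of $C$ is at least
$$D=\lceil18^{-20}2^tk^t\rceil,$$
while the error in (7) has weight $s=k^t$.

Choose a constant $t$ with $2^t\ge18^{20}/\rho$. With probability at least $1/2$, the decoder then reveals $Y_t$. Its diagonal is $u^*$, which yields a satisfying assignment.

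Run $O(k^{20})$ independent trials, stop each call at its time bound, and accept only after verifying an assignment. This is an RP algorithm for circuit satisfiability. ■

### E. Proof of Lemma 3, Theorem 3 and Corollary 1

*Proof of Lemma 3.* Add $d-d_0$ new parameters. For each of them, add $D$ rows that read only that parameter, and extend $y_0$ and $e_0$ by zeros. The resulting matrix $G'$ has at most $N+dD\le d^2$ rows. It satisfies $\operatorname{wt}(G'v)\ge D$ for all $v\ne0$, and $y_0=G'w^*+e_0$.

Put $p=\varepsilon/(8s)$. By (1) and $D\le\sqrt d$,
$$pD\ge4\left(2+\ln\frac nd\right),\qquad pd\ge8\sqrt d.$$
Draw sets of row indices $S_1,\dots,S_n$, including each index in each set independently with probability $p$. Let row $i$ of a matrix $P$ be supported on $S_i$, with independent uniform entries in $[8d\,2^n]$. Output
$$X=PG',\qquad y=Py_0,$$
divided by a common integer so that all $\|x_i\|\le1$.

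A response is corrupted only if its set $S_i$ meets the support of $e_0$. This has probability at most $ps=\varepsilon/8$. By Markov's inequality, more than $\varepsilon n$ responses are corrupted with probability at most $1/8$.

We next show that, with probability $1-o(1)$, the rows of $G'$ indexed by $S_J=\bigcup_{i\in J}S_i$ have rank at least $|J|$ whenever $|J|\le d$.

First let $|J|=\lceil d/2\rceil$. If the rank is below $d$, some nonzero word $G'v$ vanishes on $S_J$. Then $S_J$ misses at least $D$ rows, which has probability at most
$$d^{2D}e^{-pDd/2}\le e^{-pDd/4}.$$
There are at most $(en/d)^d$ such sets $J$, so the total failure probability is at most $e^{-d}$. Outside this event, every $J$ with $|J|\ge d/2$ gives rank $d$.

Now let $1\le|J|=j\le d/2$, and fix $d$ independent rows of $G'$. If $S_J$ contains fewer than $j$ of them, it misses some $d-j$ of them. This has probability at most $d^je^{-pjd/2}$. The sum over all such $J$ is at most
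$$\sum_{j\ge1}\left(nd\,e^{-4\sqrt d}\right)^j=o(1).$$

Condition on the rank property. By Lemma 5, any $d$ of the sets $S_i$ have representatives that index independent rows. Each $d\times d$ minor of $PG'$ is therefore a nonzero polynomial of degree $d$ in the random entries of $P$. By Lemma 6 and a union bound over at most $2^n$ minors, some minor vanishes with probability at most $1/8$. The total failure probability is at most $1/4+o(1)$. ■

*Proof of Theorem 3.* Construct (7) over $\mathbb Q$. Apply Lemma 3 with $N=M^t$, $d=N^2=k^{36t}$, $n=n(d)$, and the values of $D$ and $s$ above. Condition (1) holds if
$$\varepsilon2^t\ge32\cdot18^{20}\left(2+\ln\frac nd\right).\tag{8}$$
We will choose $t$ and a rational $\varepsilon\le\varepsilon(d)$ satisfying (8).

Take an integer $\lambda>2^{L^a+1}\|G\|_F$ of polynomial bit length. Sample the noise $\xi$ and run the estimator on $(X,\lambda y+\xi)$. Suppose that the system is good and that the construction of Lemma 3 succeeds. With probability at least $1/2$,
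$$\|\hat w/\lambda-w^*\|\le2^{L^a}/\lambda.$$
Let $\tilde w$ consist of the first $d_0$ coordinates of $\hat w/\lambda$. Each entry of $y_0-G\tilde w$ differs from the corresponding entry of the 0/1 word $Y_t$ by less than $1/2$. Rounding recovers $Y_t$ and hence a satisfying assignment. Repeating and verifying as in Theorem 2 decides satisfiability with one-sided error in time $k^{O(t)}$.

It remains to choose the parameters.

1. Here $\varepsilon$ is constant and $n/d$ is bounded, so a constant $t$ satisfies (8). The running time is polynomial.
2. Take $t=2\lceil(\log k)^{2/\gamma}\rceil$ and $\varepsilon=2^{-t/2}$. Then $\log d\le36t^{1+\gamma/2}$, so $(\log d)^{1-\gamma}=o(t)$ and $\varepsilon\le\varepsilon(d)$ for large $m$. The running time is quasi-polynomial.
3. Take $t=2\lceil\sqrt k\rceil$ and $\varepsilon=2^{-t/2}$. Then $\log\log d\ge\frac12\log k$, so $\log d/\log\log d\le72t$ and $\varepsilon\le\varepsilon(d)$. The running time is $2^{O(\sqrt m\log m)}$.

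In the last two cases $\ln(n/d)=O(t^2)$, so (8) holds for large $m$. ■

*Proof of Corollary 1.* We use the classical exact fit argument [17]. Suppose that the breakdown point at $(X,0)$ exceeds $\varepsilon$, and let $\operatorname{wt}(e)\le\varepsilon n$. Then $\hat w(X,\lambda e)=\lambda\hat w(X,e)$ stays bounded as $\lambda\to\infty$. Hence $\hat w(X,e)=0$, and $\hat w(X,Xw^*+e)=w^*$ for every $w^*$.

If this held for all large $d$ and all $\Lambda d\times d$ designs in general position, the estimator would tolerate the fraction $\varepsilon$ under zero noise. Theorem 3 would then give NP = RP. ■

## VI. Conclusion and future work

The global minimizer of the Cauchy objective resists almost 50% of corrupted responses on every design in general position with large $n/d$. Unless NP = RP, no polynomial-time estimator tolerates any positive constant fraction on all these designs. The underlying reason is that decoding remains hard far inside the radius where the answer is unique.

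Two questions remain. Searching over exact fits to subsets of size $d$ [17] handles a fraction of order $1/d$ in polynomial time, whereas our strongest conditional bound excludes $d^{-c/\log\log d}$. The true order is open. It would also be useful to know whether the hardness persists for well-conditioned designs and inverse-polynomial scale parameters.
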